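# The Critical Speed for Competitive Perimeter Defense of Conical Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single vehicle with a positive capture radius that is confined to a planar cone and defends a circular perimeter against radially moving intruders. Bajaj et al. showed that no deterministic online algorithm has a finite competitive ratio when the intruder speed $v$ exceeds an explicit value $v^*$. Their algorithms left a gap below $v^*$, which we close. If the vehicle may choose its initial location and cannot cover the whole perimeter from one point, then a finite ratio is achievable if and only if $v<v^*$. With $\varepsilon=1-v/v^*$, the ratio is then at most $169/\varepsilon^2$, and it is at most $145$ when $v\le v^*/3$, however small the capture radius. For each fixed geometry with $v^*\le1$, we also determine the order of the optimal deterministic ratio as $v\uparrow v^*$. It is $\varepsilon^{-1/2}$ for a cone no wider than a half-disk, $\varepsilon^{-1}$ for a nonconvex cone, and $\varepsilon^{-3/4}$ for the full disk.

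## I. Introduction

This paper concerns the online defense of a perimeter of radius $\rho$ inside a cone of unit radius and angle $2\theta$. Intruders appear on the outer arc at unknown times and locations, and they head for the apex with speed $v<1$. A vehicle with unit maximum speed and capture radius $r$ tries to intercept as many as it can. We ask how fast the intruders can be before every worst-case guarantee is lost, and how the best guarantee deteriorates near that speed.

Perimeter defense has been studied as a differential game [2] and under stochastic arrivals [3]. Competitive analysis instead compares the vehicle, on every input, with one that knows the future. This approach has been applied to lines [4], cones [1], trees [5] and teams of vehicles [6].

The closest work is that of Bajaj, Torng, Bopardikar, Von Moll, Weintraub, Garcia and Casbeer [1], whose model we use. Let

$$v^*=\frac{1-\rho}{2(\rho\sin\theta_0-r)},\qquad \theta_0=\min\{\theta,\pi/2\}.$$

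Theorem III.3 of [1] excludes a finite ratio when $v>v^*$. The Angular Sweep and Conical Compare and Capture algorithms of [1] have ratios $1$ and $2$, in speed ranges that vanish as $r\to0$. The Stay Near Perimeter (SNP) algorithm has ratio $(3n_s-1)/2$, where $n_s=\lceil\theta/\arctan(r/\rho)\rceil$ [1, Theorem IV.7]. This ratio is unbounded as $r\to0$, and its hypotheses force $v\le v^*/3$ (see Section V). Closing the gap between SNP and the impossibility result is posed as an open problem in [1]. To our knowledge, it has remained open.

A related subject is online routing with time windows. Irani, Lu and Regan [7] bound the ratio for equal windows in terms of the diameter of the metric space. Azar and Vardi [8] obtain a constant ratio when windows exceed twice the diameter by a fixed factor, and an unbounded ratio when they are shorter than half the diameter. They note that the intermediate range depends on the space. The requests in both papers are static points, so these results do not locate the threshold here.

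Our contributions concern deterministic algorithms that choose their initial location and remain in the cone. Assume $r<\rho\sin\theta_0$, since otherwise a stationary vehicle captures every intruder, and let $\varepsilon=1-v/v^*$.

1. A finite competitive ratio is achievable exactly when $v<v^*$.
2. For $v<v^*$, the ratio is at most $169/\varepsilon^2$. For $v\le v^*/3$, which includes the whole regime of SNP, it is at most $145$.
3. For fixed $(\theta,\rho,r)$ with $v^*\le1$, the optimal ratio is $\Theta(\varepsilon^{-\gamma})$ as $v\uparrow v^*$, where

$$\gamma=\begin{cases}1/2,&0<\theta\le\pi/2,\\ 1,&\pi/2<\theta<\pi,\\ 3/4,&\theta=\pi.\end{cases}\tag{1}$$

Several ingredients come from earlier work. Our lower bounds refine the stream-and-burst inputs of [1], [4], and resting points are taken from SNP. Abandoning a plan only for one of twice the value is the rule used by Woeginger [9] for interval scheduling. Comparing against short pieces of the offline route is familiar from [7], [8].

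Section II describes the model, and Section III proves the lower bounds. Section IV gives the algorithms and the resulting characterization. Section V compares the guarantees numerically, and Section VI concludes.

## II. Problem Description

Write $e_\alpha=(\cos\alpha,\sin\alpha)$, and let $B(p,b)$ be the closed disk with center $p$ and radius $b$. A *problem instance* $\mathcal P(\theta,\rho,r,v)$ has $0<\theta\le\pi$, $0<r<\rho<1$ and $0<v<1$. The environment and the perimeter are

$$\mathcal E=\{ye_\alpha:0\le y\le1,\ |\alpha|\le\theta\},\qquad \Gamma=\{\rho e_\alpha:|\alpha|\le\theta\}.$$

An *input* is a finite collection of intruders, each with a release time $s\ge0$ and an angle $\alpha\in[-\theta,\theta]$. Several intruders may share both. At time $t$, such an intruder has *age* $t-s$ and location $(1-v(t-s))e_\alpha$. It reaches its *destination* $\rho e_\alpha$ at age

$$W=(1-\rho)/v.$$

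A *trajectory* is a $1$-Lipschitz curve in $\mathcal E$. An intruder is captured when it first comes within distance $r$ of the vehicle at an age in $[0,W]$. Thus, as in [1], the vehicle cannot leave the cone, and a capture on the perimeter counts. We write $d(x,y)$ for the length of a shortest path in $\mathcal E$. Such a path is one segment, or two segments that meet at the origin.

An *online algorithm* deterministically chooses a trajectory $x(\cdot)$ whose restriction to $[0,t]$ depends only on releases before $t$. It may choose $x(0)$, as the first two algorithms of [1] do. Our results also hold if the vehicle starts at the origin and releases begin at time $1$ or later.

**Definition 1 (Competitive ratio).** Let $A(\mathcal I)$ be the number of intruders that algorithm $A$ captures on input $\mathcal I$, and let $\mathcal O(\mathcal I)$ be the maximum over all trajectories. Then $c_A(\mathcal P)=\sup_{\mathcal I}\mathcal O(\mathcal I)/A(\mathcal I)$, taken over nonempty inputs, and $c(\mathcal P)=\inf_Ac_A(\mathcal P)$.

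Define the *hub* $o$ and three lengths by

$$o=(\rho\cos\theta_0,0),\qquad R=\rho\sin\theta_0,\qquad a=R-r,\qquad\delta=W-2a.$$

The segment from $o$ to any point of $\mathcal E$ lies in $\mathcal E$. Also, $\Gamma\subset B(o,R)$. This is clear for $\theta\ge\pi/2$, and otherwise

$$|\rho e_\alpha-o|^2=\rho^2(1-2\cos\alpha\cos\theta+\cos^2\theta)\le R^2.$$

Hence $c(\mathcal P)=1$ if $a\le0$, and **we assume $a>0$ from now on**. Then $v^*=(1-\rho)/(2a)$ and $\varepsilon=\delta/W$.

Asymptotic notation refers to the limit $v\uparrow v^*$ with $(\theta,\rho,r)$ fixed and $v^*\le1$. Implied constants may depend on $(\theta,\rho,r)$. In this limit, $\varepsilon=\Theta(\delta)$.

*Problem Statement:* Determine when $c(\mathcal P)$ is finite, and find its order of growth at the boundary of that regime.

## III. Fundamental Limits

We first show that a competitive vehicle must stay within reach of the whole perimeter. This restricts when and where it can make certain captures.

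**Lemma III.1.** If $c_A(\mathcal P)<\infty$, then on every input the trajectory of $A$ satisfies $|x(t)-z|\le W+r$ for all $t\ge2$ and $z\in\Gamma$.

*Proof.* Suppose that this fails for some input, $t$ and $z$. Replace all releases from time $t$ onward by $K$ intruders released at time $t$ with destination $z$. The location $x(t)$ is unchanged. Capturing one of the new intruders at age $u$ would imply

$$|x(t)-z|\le u+r+v(W-u)\le W+r,$$

so $A$ captures none of them. A vehicle waiting at $z$ captures all of them. Letting $K\to\infty$ gives a contradiction. ∎

Call $z\in\Gamma$ *extreme* if $|z-o|=R$ and $z^*:=2o-z$ lies in $\Gamma$. In that case $z^*$ is also extreme. For $\theta\le\pi/2$, the extreme points are the two ends of $\Gamma$. For $\theta>\pi/2$, they include every $\rho e_\alpha$ with $\pi/2\le|\alpha|\le\theta$. In both cases, the unit vector $\nu_z=(z-o)/R$ satisfies $\langle z,\nu_z\rangle=R$. Set

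$$\ell=\frac{\rho\,\delta}{vR}.$$

**Lemma III.2.** Let $c_A(\mathcal P)<\infty$. Suppose that $A$, located at $x$ at a time $t\ge2$, captures an intruder with extreme destination $z$. Then:

(a) $\delta\ge0$, the intruder has age at least $W-\ell$, and $\langle x-o,\nu_z\rangle\ge a$.

(b) If $\theta>\pi/2$ and $\delta\le r$, then $|x-a\nu_z|\le\sqrt{2r\delta}$.

*Proof.* Let $\xi=\langle x-o,\nu_z\rangle$. Lemma III.1 applied to $z^*$ gives $\xi+R\le W+r$, that is, $\xi\le a+\delta$. If the intruder has age $W-u$, it is located at $y=z+vuz/\rho$. From $|x-y|\le r$ we obtain $\xi\ge a+vuR/\rho$. These two inequalities prove (a).

In (b), $o$ is the origin and $z=(a+r)\nu_z$. Since $\xi\le a+r$ and $y$ lies beyond $z$ on the same ray,

$$r^2\ge|x-y|^2\ge|x-z|^2=|x-a\nu_z|^2-2r(\xi-a)+r^2.$$

The claim follows from $\xi-a\le\delta$. ∎

**Theorem III.3 (Lower bounds).** If $v\ge v^*$, then $c(\mathcal P)=\infty$. For fixed $(\theta,\rho,r)$ with $v^*\le1$, we have $c(\mathcal P)=\Omega(\varepsilon^{-\gamma})$ as $v\uparrow v^*$, with $\gamma$ as in (1).

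*Proof.* The input consists of many light waves, together with a heavy burst after each capture from a wave. We show that each further capture from a wave forfeits all earlier bursts.

Let $c_A(\mathcal P)<\infty$. If $\delta<0$, Lemma III.2 shows that $A$ misses a single intruder released at time $2$ toward an extreme point, a contradiction. So let $\delta\ge0$ be sufficiently small, and choose $g$ and $M$ with

$$\ell+(2+4r/a)\delta<g\le a/2,\qquad M=\lfloor a/(2g)\rfloor.$$

*The input.* We choose a set $U$ of extreme points and, for each $z\in U$, a set $V(z)$ of $q$ extreme points. There are three constructions.

- **(A)** For any $\theta$, let $U=\{z\}$ for one extreme point $z$, and let $V(z)=\{z^*\}$. Here $q=1$.
- **(B)** For $\pi/2<\theta<\pi$ and $\delta>0$, put $\omega=\min\{(\theta-\pi/2)/3,\ r/\rho\}$. Let $U$ consist of $\Theta(\delta^{-1/2})$ points of $\Gamma$ with angles in $[\pi/2+\omega,\pi/2+2\omega]$, spaced so that
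$$a|\nu_z-\nu_{z'}|>\ell+2\sqrt{2r\delta}\quad\text{for distinct }z,z'\in U.\tag{2}$$
Every $V(z)$ is the reflection of $U$ in the horizontal axis. Here $q=|U|$.
- **(C)** For $\theta=\pi$ and $\delta>0$, define $U$ as in (B), and let $V(z)=\{-z\}$. Here $q=1$.

Put $K=\lfloor\sqrt{M|U|/q}\rfloor\ge1$. At each time $2+ig$, for $0\le i<M$, release a *wave* consisting of one intruder for each destination in $U$. Whenever $A$ captures a wave intruder with destination $z$, immediately release a *burst* of $K$ intruders for each destination in $V(z)$. As $A$ is deterministic, this defines a fixed finite input.

*Online captures.* By Lemma III.2(a), any two captures from the same wave or burst occur within time $\ell$ of each other. They must have the same destination. This is trivial in (A), and it follows from Lemma III.2(b) and (2) in the other constructions. Hence $A$ captures at most one intruder from each wave and at most $K$ from each burst.

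Let $t_1<\dots<t_k$ be the times of the wave captures. Each lies in the last $\ell$ time units of the life of its wave. Therefore

$$t_{i+1}-t_i\ge g-\ell>(2+4r/a)\delta,\qquad t_k-t_1\le Mg\le a/2.\tag{3}$$

Suppose that an intruder from the burst released at $t_i$ is captured at time $t'$. Then $t'\ge t_i+W-\ell>t_k$ and $t'\le t_i+W$. Writing $u=t_k-t_i$, $x=x(t_k)$ and $x'=x(t')$, we get

$$d(x,x')\le2a+\delta-u.\tag{4}$$

We now bound this distance from below.

In (A), Lemma III.2(a) gives $\langle x-o,\nu_z\rangle\ge a$ and $\langle x'-o,\nu_z\rangle\le-a$. Thus $d(x,x')\ge2a$.

In (B), Lemma III.2 gives $|x|,|x'|\ge a$. For small $\delta$, it also places $x$ in the open second quadrant and $x'$ in the open third quadrant. A path between them in $\mathcal E$ crosses the horizontal axis at a point $y$, whose first coordinate is nonnegative because $\theta<\pi$. Thus $|x-y|\ge|x|$ and $|x'-y|\ge|x'|$, and again $d(x,x')\ge2a$.

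In (C), let $z$ be the destination of the wave intruder captured at $t_i$. Lemma III.2 gives $|x|\ge a$ and $|x-a\nu_z|\le u+\sqrt{2r\delta}$. Since $u\le a/2$,

$$\langle x,\nu_z\rangle=\frac{|x|^2+a^2-|x-a\nu_z|^2}{2a}\ge a-\frac{u^2+2r\delta}{a}\ge a-\frac u2-\frac{2r\delta}{a}.$$

Also $\langle x',\nu_z\rangle\le-a$, so $d(x,x')\ge2a-u/2-2r\delta/a$.

In all three constructions, (4) yields $u\le(2+4r/a)\delta$. By (3), $i=k$. So only the last burst can contribute, and $A$ captures at most $k+K$ intruders.

*Offline captures.* The set $U$ has diameter at most $r$, and so does $\bigcup_zV(z)$. A stationary vehicle can therefore capture all the waves, or all the bursts. It follows that

$$c_A(\mathcal P)\ge\frac{\max\{M|U|,\,kqK\}}{k+K}\ge\frac{qK\max\{K,k\}}{k+K}\ge\frac{qK}{2}\ge\frac14\sqrt{qM|U|}.$$

If $\delta=0$, use (A) and let $g\to0$. Then $M\to\infty$, which contradicts $c_A(\mathcal P)<\infty$. If $\delta>0$, take $g=\ell+(3+4r/a)\delta$, so that $M=\Theta(1/\delta)$. Constructions (A), (B) and (C) then give $\Omega(\delta^{-1/2})$, $\Omega(\delta^{-1})$ and $\Omega(\delta^{-3/4})$, respectively. ∎

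## IV. Algorithms

Throughout this section, $\delta>0$. We first analyze a switching rule and then supply it with two families of routes. The first family gives a bound that is uniform over all geometries. The second matches Theorem III.3.

### A. Double and Switch

Fix a region $\mathcal Z\subset\mathcal E$ that contains $o$. For every time $s$ and point $x\in\mathcal Z$, fix a nonempty family of trajectories in $\mathcal Z$ that start from $x$ at time $s$. We call them *routes*. The *value* of a route is the number of intruders present at time $s$, including those just released, that it would capture. Values are bounded integers, so a route of maximum value exists.

> **Algorithm 1: Double and Switch (DaS)**
>
> Wait at $o$. At each release time $s$:
>
> 1. Find a route of maximum value $w'$ from the current location.
> 2. If no route was adopted during $[s-W,s)$, adopt this one.
> 3. Otherwise, adopt it exactly when $w'>2w$, where $w$ is the value that the current route had when it was adopted.
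>
> Between release times, follow the route adopted last.

An *epoch* consists of the release times from one adoption up to, but excluding, the next. By step 2, an epoch spans at most $W$ time units.

Consider a set of intruders whose latest release time is $s$. Call the set *reachable* if some route from $x(s)$ at time $s$ comes within distance $r$ of each member at an age in $[0,W]$.

**Lemma IV.1.** Suppose that for every input, offline trajectory and epoch, the intruders released in the epoch and captured offline can be partitioned into at most $N$ reachable sets. Then DaS is $(4N+1)$-competitive.

*Proof.* Let $w_e$ be the value of the route adopted at the start of epoch $e$. Divide the epochs into chains, starting a new chain at each use of step 2. Values at least double along a chain, so their sum is at most twice the last one. The last route is followed for at least $W$ time units, so all intruders counted in its value are captured before the next chain starts. Hence $\sum_ew_e\le2A(\mathcal I)$.

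At every release time in epoch $e$, every route has value at most $2w_e$. A reachable set released in that epoch therefore contains at most $2w_e$ intruders that DaS never captures. Consequently,

$$\mathcal O(\mathcal I)\le A(\mathcal I)+2N\sum_ew_e\le(4N+1)A(\mathcal I).\qquad∎$$

### B. Disk Routes

*Disk-DaS* takes $\mathcal Z=\mathcal E\cap B(o,b)$, for a radius $b$ specified below, and allows every trajectory in $\mathcal Z$ as a route. Any two points of $\mathcal Z$ are joined through $o$ by a path of length at most $2b$.

For small $r$, we use the following lemma. It shows that offline captures can be postponed until the intruders are near the perimeter.

**Lemma IV.2.** Let $y(\cdot)$ be a trajectory, and let $h>0$ and $u\ge0$ satisfy $h+u\le W$. There is a trajectory $\tilde y$ in $\mathcal E\cap B(o,R+h)$ with the following property. Every intruder that $y$ captures at an age in $[W-u-h,W-u]$ is within distance $r$ of $\tilde y$ at some age in $[W-h,W]$.

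*Proof.* If $P$ is the nearest-point projection onto a nonempty closed convex set, then both $P$ and $\mathrm{Id}-P$ are $1$-Lipschitz [10, Ch. 4]. Let $P_1$ and $P_2$ be the projections onto $B(0,vu)$ and $B(o,R+h)$, respectively. Put $\Phi=P_2\circ(\mathrm{Id}-P_1)$.

The map $\mathrm{Id}-P_1$ moves each point a distance $vu$ toward the origin, stopping there if necessary. The map $P_2$ moves points toward $o$. Thus $\Phi$ is a $1$-Lipschitz map from $\mathcal E$ into $\mathcal E\cap B(o,R+h)$.

An intruder of age in $[W-h,W]$ is within distance $vh$ of $\Gamma$, so $P_2$ fixes its location. Hence, for $\tau\in[W-u-h,W-u]$, the map $\Phi$ takes an intruder's location at age $\tau$ to its location at age $\tau+u$. The trajectory $\tilde y(t)=\Phi(y(\max\{t-u,0\}))$ has the required property. ∎

For larger $r$, we use resting points. We say that a point *covers* the points within distance $r$ of it.

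**Lemma IV.3.** Let $0<\eta\le r$ and $\lambda=(a+\eta)/R$. For $z\in\Gamma$, the point

$$p(z,\eta)=o+\lambda(z-o)\in\mathcal E\cap B(o,a+\eta)$$

covers every $z'\in\Gamma$ with $|z'-o|\le|z-o|$ and $|z-z'|\le\sqrt{r\eta/\lambda}$. Moreover, $\lceil\pi(1+a/\eta)\rceil$ such points suffice to cover $\Gamma$.

*Proof.* Note that $\lambda\le1$. With $y=z-o$ and $y'=z'-o$,

$$\begin{aligned}|y'-\lambda y|^2&=\lambda|y'-y|^2+(1-\lambda)|y'|^2-\lambda(1-\lambda)|y|^2\\&\le r\eta+(1-\lambda)^2R^2=r\eta+(r-\eta)^2\le r^2.\end{aligned}$$

This proves the first claim.

Let $l=\sqrt{r\eta/\lambda}$. If $\theta\le\pi/2$, then $\Gamma$ has length at most $\pi R$. Cut it into arcs of length at most $l$, and in each arc choose $z$ farthest from $o$. If $\theta>\pi/2$, then $\Gamma$ has length at most $2\pi R$ and all its points are equidistant from $o$. Cut it into arcs of length at most $2l$, and choose their midpoints. In both cases, $\lceil\pi R/l\rceil$ points suffice. Finally,

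$$(R/l)^2=(1+a/r)(1+a/\eta)\le(1+a/\eta)^2.\qquad∎$$

**Theorem IV.4 (Disk-DaS competitiveness).** If $v<v^*$, there is a radius $b$ for which Disk-DaS is $169/\varepsilon^2$-competitive. If $v\le v^*/3$, there is a radius for which it is $145$-competitive.

*Proof.* Take $\eta>0$ and positive integers $m,k,k'$ such that

$$2\eta+\frac{3W}{m}+\frac Wk\le\delta,\qquad 2\eta+\frac W{k'}\le\delta.\tag{5}$$

Fix an epoch and an offline trajectory, and consider the intruders released in the epoch and captured offline.

*Case (i): $r\le\eta$.* Set $h=W/m$ and $b=R+h$. By (5), $2b\le W-h-W/k$. Divide the release times into $k$ intervals of length $W/k$, and the offline capture ages into $m$ intervals of length $h$. This partitions the intruders into at most $km$ sets.

Consider one set, with latest release time $s$. Lemma IV.2 gives a trajectory $\tilde y$ in $\mathcal Z$ that comes within distance $r$ of each member at an age in $[W-h,W]$. These encounters all occur at or after time

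$$t_0=s-W/k+W-h\ge s+2b.$$

The vehicle can reach $\tilde y(t_0)$ by time $t_0$ and follow $\tilde y$ from then on. So the set is reachable.

*Case (ii): $r>\eta$.* Set $b=a+\eta$, so that $2b\le W-W/k'$. Divide the release times into $k'$ intervals of length $W/k'$. Assign each intruder to a resting point from Lemma IV.3 that covers its destination.

Consider the intruders with a given interval and resting point, and let $s$ be their latest release time. None of them reaches $\Gamma$ before time $s-W/k'+W\ge s+2b$. The vehicle can reach the resting point by then and wait there, so this set is reachable.

In either case, Lemma IV.1 applies with

$$N=\max\{km,\ k'\lceil\pi(1+a/\eta)\rceil\}.$$

For the first claim, take $\eta=\delta/8$, $m=\lceil12/\varepsilon\rceil$ and $k=k'=\lceil2/\varepsilon\rceil$. Then (5) holds and $1+a/\eta\le4/\varepsilon$. Thus $N\le(3/\varepsilon)(14/\varepsilon)$, and $4N+1\le169/\varepsilon^2$.

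For the second claim, we have $a\le W/6$ and $\delta\ge2W/3$. Take $\eta=W/24$, $m=12$, $k=3$ and $k'=2$. Then (5) holds and $N\le\max\{36,\,2\lceil5\pi\rceil\}=36$. ∎

### C. Sortie Routes

Near the critical speed, a vehicle waiting on one side of the cone has little time to respond to releases on the other. Our second family of routes limits the time spent in such locations.

Choose resting points $p_1,\dots,p_n$ that cover $\Gamma$. Choose a compact region $\mathcal Z\subset\mathcal E$ that contains $o$, the resting points, and the shortest paths between its own points. We require the *slack* $\sigma_j(x)=W-d(x,p_j)$ to be positive on $\mathcal Z$ for every $j$. Define

$$F(x)=\sum_{j=1}^n\frac1{\sigma_j(x)},\qquad H=\sum_{i=1}^nF(p_i),\qquad\tau_i=\frac{\sqrt{WH}}{F(p_i)}.$$

Let $L$ be the supremum of the arc-length integral of $F$ over line segments contained in $\mathcal Z$.

A *sortie* from $x$ at time $s$ is specified by an index $i$ and a time $t_0\ge s+d(x,p_i)$. All its motion is at unit speed.

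> **Algorithm 2: Sortie $(i,t_0)$**
>
> 1. Follow a shortest path to $p_i$.
> 2. Spend any time left before $t_0$ moving straight toward $o$ and back, waiting at $o$ if it is reached. Be back at $p_i$ at time $t_0$.
> 3. Wait at $p_i$ for time $\tau_i$.
> 4. Move straight to $o$ and stay there.

*Sortie-DaS* is DaS with the sorties as its routes.

**Lemma IV.5.** Sortie-DaS satisfies the hypothesis of Lemma IV.1 with

$$N=n+4\sqrt{WH}+2WF(o)+10L.$$

*Proof.* Fix an epoch with first and last release times $s_0$ and $s_1$. Assign each intruder released in it to a resting point that covers its destination. The function

$$f_j(t)=\min\{\tau_j,\ \sigma_j(x(t))\}$$

is positive and $1$-Lipschitz.

Group the intruders assigned to $p_j$ as follows. Let $s$ be the latest release time of an ungrouped intruder. Form a group from all those released in $[s-f_j(s),s]$, and repeat.

Each group is reachable by the sortie $(j,\ s+W-f_j(s))$. This sortie is available because $f_j(s)\le\sigma_j(x(s))$. Since $f_j(s)\le\tau_j$, it waits at $p_j$ throughout $[s+W-f_j(s),\,s+W]$, which is when the group arrives at $\Gamma$.

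The intervals $[s-f_j(s),s]$ are disjoint, and all but the earliest lie in $[s_0,s_1]$. On each of them $f_j\le2f_j(s)$, so the integral of $1/f_j$ over it is at least $1/2$. Summing over $j$, the number of groups is at most

$$n+2\sum_j\int_{s_0}^{s_1}\frac{dt}{f_j(t)}\le n+2W\sum_j\frac1{\tau_j}+2\int_{s_0}^{s_1}F(x(t))\,dt.$$

The middle term on the right equals $2\sqrt{WH}$.

During $[s_0,s_1]$, the vehicle follows a single sortie. It traverses at most five segments, which contribute at most $5L$ to the last integral. Its wait at a resting point contributes at most $\tau_iF(p_i)=\sqrt{WH}$. Its time at the hub contributes at most $WF(o)$. Adding these terms gives the claim. ∎

To estimate $L$, we use the fact that a segment cannot stay close to a circle for long.

**Lemma IV.6.** Let $S$ be a segment in $B(p,b)$, and let $x\in S$ be at distance $t$ from the nearer endpoint. Then $b-|x-p|\ge t^2/(2b)$. Consequently, for $\eta>0$,

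$$\int_S\frac{|dx|}{\eta+b-|x-p|}\le\pi\sqrt{2b/\eta}.$$

*Proof.* Let $e$ be a unit vector along $S$. Both $x+te$ and $x-te$ lie in the disk, so the parallelogram law gives $|x-p|^2+t^2\le b^2$. This proves the first claim. The integral is then at most $2\int_0^\infty(\eta+t^2/(2b))^{-1}dt=\pi\sqrt{2b/\eta}$. ∎

**Theorem IV.7 (Sortie-DaS competitiveness).** Fix $(\theta,\rho,r)$ with $v^*\le1$. With suitable resting points and region, Sortie-DaS is $O(\varepsilon^{-\gamma})$-competitive as $v\uparrow v^*$.

*Proof.* Let $\mu=\min\{a,r\}$, and assume $\delta\le\mu$. Every resting point below has the form $p_j=p(z_j,\eta_j)$ with $\eta_j\le\mu/2$. Hence $\sigma_j(o)\ge a/2$ and $F(o)=O(n)$. By Lemmas IV.1 and IV.5, it suffices to prove

$$n+\sqrt H+L=O(\delta^{-\gamma}).\tag{6}$$

*Case (i): $\theta\le\pi/2$.* We use arcs that grow geometrically with their distance from the ends of $\Gamma$. Set

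$$\kappa=\mu/12,\qquad\eta(\phi)=\delta/4+\kappa\phi^2,$$

so that $\eta(\phi)\le\mu/2$ on $[0,\pi/2]$. Define $\beta_0=0$ and $\beta_{i+1}=\beta_i+\sqrt{r\eta(\beta_i)}/\rho$. Cut $\Gamma$ at angle $0$ and at the angles $\pm(\theta-\beta_i)$ for which $\beta_i<\theta$.

For the $j$th arc, let $\phi_j$ be the minimum of $\theta-|\alpha|$ on the arc, and put $\eta_j=\eta(\phi_j)$. Let $z_j=\rho e_{\alpha_j}$ be a point of the arc farthest from $o$. The arc has length at most $\sqrt{r\eta_j}$, so $p_j$ covers it by Lemma IV.3. Take $\mathcal Z$ to be the convex hull of $o,p_1,\dots,p_n$.

We have $\beta_1=\sqrt{r\delta}/(2\rho)$ and $\beta_{i+1}\ge(1+\sqrt{r\kappa}/\rho)\beta_i$. Therefore

$$\Sigma:=\sum_j\eta_j^{-1/2}\le\frac4{\sqrt\delta}+\frac2{\sqrt\kappa}\sum_{i\ge1}\frac1{\beta_i}=O(\delta^{-1/2}).$$

Also $n\le\sqrt\mu\,\Sigma$.

Given $i$ and $j$, put $\psi=(\phi_i+\phi_j)/2$. Then $|\alpha_i-\alpha_j|\le2(\theta-\psi)$, so

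$$|z_i-z_j|\le2\rho\sin(\theta-\psi)\le2R\cos\psi\le2R(1-\psi^2/3).$$

Using $\psi^2\ge(\phi_i^2+\phi_j^2)/4$ and $\kappa\le a/12$, we obtain

$$\begin{aligned}|p_i-p_j|&\le\frac aR|z_i-z_j|+\eta_i+\eta_j\\&\le2a-\frac a6(\phi_i^2+\phi_j^2)+\eta_i+\eta_j\le W-\eta_i-\eta_j.\end{aligned}$$

Thus $H\le\sum_{i,j}(\eta_i+\eta_j)^{-1}\le\Sigma^2/2$.

The same estimate, together with $\sigma_j(o)\ge a/2\ge\eta_j$, shows that $\mathcal Z\subset B(p_j,W-\eta_j)$. In particular, all slacks are positive. Applying Lemma IV.6 to each of these disks gives $L\le\pi\sqrt{2W}\,\Sigma$. This proves (6) with $\gamma=1/2$.

*Case (ii): $\pi/2<\theta<\pi$.* Cut $\Gamma$ into $n=\lceil4\rho\theta/\sqrt{r\delta}\rceil$ equal arcs, with midpoints $z_j$. Put $\eta_j=\delta/4$, $b=a+\delta/4$ and $\mathcal Z=\mathcal E\cap B(0,b)$. The resting points cover $\Gamma$ by Lemma IV.3.

Write $h(x)=b-|x|$. The path through the origin shows that

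$$\sigma_j(x)\ge\delta/2+h(x)\qquad(x\in\mathcal Z).\tag{7}$$

Hence $H\le2n^2/\delta=O(\delta^{-2})$. Lemma IV.6 gives $L=O(n\delta^{-1/2})=O(\delta^{-1})$. This proves (6) with $\gamma=1$.

*Case (iii): $\theta=\pi$.* Use the construction of case (ii). Now $d$ is the Euclidean distance, which lets us sharpen (7). Suppose that $|x|\ge b/2$, and let $\psi_j\in[0,\pi]$ be the angle between $-x$ and $p_j$. Then

$$|x|+b-|x-p_j|=\frac{2b|x|(1-\cos\psi_j)}{|x|+b+|x-p_j|}\ge\frac b4(1-\cos\psi_j)\ge\frac{b\psi_j^2}{2\pi^2}.$$

Therefore $\sigma_j(x)\ge\delta/2+h(x)+b\psi_j^2/(2\pi^2)$. The resting points have angular spacing $2\pi/n=\Theta(\sqrt\delta)$, so

$$F(x)=O\Big(\sum_{i\ge0}\frac1{\delta+h(x)+i^2\delta}\Big)=O\Big(\frac1{\sqrt{\delta(\delta+h(x))}}\Big).\tag{8}$$

If $|x|<b/2$, then (7) gives $F(x)\le2n/b$, so the final bound in (8) holds there too.

Since $h(p_i)=0$, we get $H=O(n/\delta)=O(\delta^{-3/2})$. By (8) and the first claim of Lemma IV.6,

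$$L=O\Big(\delta^{-1/2}\int_0^b\frac{dt}{\sqrt{\delta+t^2}}\Big)=O\big(\delta^{-1/2}\log(1/\delta)\big).$$

This proves (6) with $\gamma=3/4$. ∎

Theorems III.3, IV.4 and IV.7 together give the main result.

**Theorem IV.8 (Critical speed and exponents).** In the deterministic model of Section II, let $r<\rho\sin\theta_0$ and $\varepsilon=1-v/v^*$.

1. $c(\mathcal P)<\infty$ if and only if $v<v^*$.
2. If $v<v^*$, then $c(\mathcal P)\le169/\varepsilon^2$. If $v\le v^*/3$, then $c(\mathcal P)\le145$.
3. For fixed $(\theta,\rho,r)$ with $v^*\le1$, we have $c(\mathcal P)=\Theta(\varepsilon^{-\gamma})$ as $v\uparrow v^*$, with $\gamma$ as in (1).

## V. Numerical Comparison and Observations

We first verify the comparison with SNP made in the introduction. Let $\theta_s=\arctan(r/\rho)$ and $\phi=(n_s-1)\theta_s$. One hypothesis of SNP is $W\ge3D$, where

$$D=\frac{2\rho\sin(\min\{\phi,\pi/2\})}{\cos\theta_s}.$$

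Since $\theta\le\phi+\theta_s$ and $\theta_s\le r/\rho$, we have $\sin\theta_0\le\sin(\min\{\phi,\pi/2\})+r/\rho$. Thus $D\ge2a$, and the SNP guarantee requires $v\le v^*/3$.

The table evaluates the speed limits for $\rho=0.5$ and $r=0.05$, to two decimals.

| $\theta$ | Compare and Capture [1] | SNP [1] | Exact limit $v^*$ | $\gamma$ |
|---|---|---|---|---|
| $\pi/3$ | 0.09 | 0.20 | 0.65 | $1/2$ |
| $\pi/2$ | 0.06 | 0.17 | 0.56 | $1/2$ |
| $3\pi/4$ | 0.04 | 0.17 | 0.56 | $1$ |
| $\pi$ | 0.03 | 0.17 | 0.56 | $3/4$ |

Within the regime of SNP, our gain is that the ratio stays bounded as $r\to0$. The constant $145$ is smaller than $(3n_s-1)/2$ when $n_s\ge98$. For fewer sectors, the SNP guarantee is at least as good. The ratios $1$ and $2$ of [1] also remain preferable wherever they apply.

The last three rows share a critical speed but have different exponents. The proofs trace this to the number of pairs of resting points whose travel time is within $O(\delta)$ of $W$. In the half-disk, there are boundedly many such pairs. In the full disk, each resting point has boundedly many such partners, near its antipode. In a nonconvex cone, shortest paths are forced through the apex, and a constant fraction of all pairs qualify. The lower bound with exponent $1$ therefore uses the confinement of the vehicle to the cone.

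## VI. Conclusion and Future Directions

For a single vehicle confined to a cone and free to choose its initial location, we determined exactly when a finite deterministic competitive ratio exists. This closes the gap between SNP and the impossibility result of [1]. We also bounded the ratio by a function of $v/v^*$ alone, and found its order of growth at the critical speed for every fixed geometry with $0<v^*\le1$.

Several questions remain. The best exponent in a bound $C\varepsilon^{-p}$ with an absolute constant $C$ lies between $1$ and $2$, and we have not determined it. The exact regimes for ratios $1$ and $2$ are not settled here. Finally, we have placed no limit on computation. Disk-DaS solves a routing problem at every release time, and an efficient version with a smaller constant would be useful.
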